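\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\pmb{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fk}{\mathfrak{k}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{On the Commutation or Anticommutation Relations of\\ $n$-Level Quantum Systems at a Single Instant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns bilinear quantum stochastic differential equations (QSDEs) with constant real coefficients and no scattering term, started at the generators of $SU(n)$. The equations that keep both the commutation and the anticommutation relations at all times are known. Here all equations are determined that satisfy just \emph{one} of the two families at just \emph{one} instant $T>0$. Such an equation is shown to be physically realizable, and hence to keep both families forever, if $T\varrho(A)<\pi/\sqrt3$, where $\varrho(A)$ is the spectral radius of the drift matrix. The constant is optimal for every $n\ge3$. Under a generic irreducibility condition, no bound on $T$ is needed. For unrestricted $T$ and $n\ge3$, whether one family always implies the other at the same instant is decided by $n$ modulo $4$.
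\end{abstract}

\section{Introduction}

A state space model produced by a coherent control design can be built only if it is the Heisenberg equation of an open quantum system. This property, called \emph{physical realizability}, is tied to the preservation of the algebraic relations among the system variables \cite{JNP}. For two-level systems, Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James characterized the bilinear QSDEs that keep the Pauli commutation relations at all times \cite{D2}. For general $n$, they characterized those that keep the commutation \emph{and} anticommutation relations of $SU(n)$ at \emph{all} times \cite[Theorem 3]{Dn}; see also the journal treatment \cite{Dsiam}. In quantum probability, the corresponding conditions are the structure equations of a homomorphic flow \cite{Hudson,Evans,LW}. Later work has covered general structure constants, again with the full product rule holding at all times \cite{VP}, and the constant changes of coordinates that respect both families \cite{GZP}.

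The question studied here is how much of this hypothesis is needed. If a relation is assumed at all times, it can be differentiated, and the coefficients can be read off from It\^o's formula. In this paper one family is assumed at one instant $T$, so nothing can be differentiated. Moreover, the commutation relations alone could a priori be met by any representation of $\mathfrak{su}(n)$, or by unbounded operators. For the class of equations considered in \cite{Dn}, the following results are obtained.
\begin{itemize}
\item Theorem \ref{th:class} gives necessary and sufficient conditions on the coefficients for either family to hold at a given instant $T>0$. The solution is then a deterministic affine image of a physical one.
\item Theorem \ref{th:sharp} shows that either family at $T$ forces physical realizability when $T\varrho(A)<\pi/\sqrt3$, and that the constant is optimal for $n\ge3$. Any $T>0$ suffices under an irreducibility condition, or when $n=2$ and the noise coefficients are not all zero. The hypothesis of \cite[Theorem 3]{Dn} is thereby reduced to one family at one sufficiently early instant.
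\item Theorem \ref{th:mod4} lists the dimensions in which one family at $T$ always implies the other at $T$.
\end{itemize}
To the best of the author's knowledge, the single-instant problem has not been treated before.

Several classical ideas enter the proofs. Without noise, the question is whether a logarithm of an automorphism is a derivation \cite{KR,ZM}, and the known threshold is $2\pi/3$ \cite[Ch.~III, \S6]{Bourbaki}. The smaller constant $\pi/\sqrt3$ is caused by the noncommutativity of the field quadratures. Coherent inputs are used as controls, in the manner of the fixed-time accessibility theory of Sussmann and Jurdjevic \cite{SJ}. The Lindblad operator is used as a primitive of the It\^o correction, following Hudson \cite{Hudson}, and it serves to trivialize a deformation of a product in the sense of Gerstenhaber \cite{Ger}.

Section \ref{sec:alg} collects the algebraic tools. Section \ref{sec:qsde} introduces the equations and describes the polynomial relations obeyed by their solutions at a fixed time. The main results are proved in Section \ref{sec:main}, and Section \ref{sec:concl} concludes.

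\section{Algebraic Tools for $SU(n)$}\label{sec:alg}

Let $n\ge2$ and $s=n^2-1$. Let $V=\C^{n\times n}$, with the Hilbert--Schmidt inner product and matrix units $P_{kl}$. The generalized Gell-Mann matrices $\lambda_1,\dots,\lambda_s$ form a basis of the traceless Hermitian matrices with $\Tr(\lambda_i\lambda_j)=2\delta_{ij}$. The commutation and anticommutation relations of $SU(n)$ are
\begin{align}
[x_i,x_j]&=2\ii\sum_k f_{ijk}x_k, \label{eq:CR}\\
\{x_i,x_j\}&=\frac4n\delta_{ij}I+2\sum_k d_{ijk}x_k, \label{eq:AR}
\end{align}
where the constants $f_{ijk}$ and $d_{ijk}$ are those for which $x_i=\lambda_i$ is a solution.

Denote by $\mathfrak e$ the real Lie algebra of linear maps $Z:V\to V$ with $Z(I)=0$ and $Z(X^\dagger)=Z(X)^\dagger$. Put $\partial_h=\ii[h,\cdot\,]$, and let $\mathfrak d\subset\mathfrak e$ consist of the maps $\partial_h$ with $h$ traceless Hermitian. These maps are skew-adjoint, and $\partial_h$ determines $h$. On $V^{\otimes r}$, the action of $Z$ on the $p$-th factor is written $Z_{[p]}$, and $Z^{(r)}=\sum_pZ_{[p]}$. Also, $\ad_Z=[Z,\cdot\,]$, the spectral radius is denoted by $\varrho$, and for unitary $u$
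\[
\Ad_u(X)=uXu^\dagger,\qquad \sigma(X)=\tfrac2n\Tr(X)I-X,\qquad \tau_+(X)=X^{\top},\qquad \tau_-=\sigma\tau_+ .
\]
These four maps are unitary on $V$. The following standard facts will be used; see \cite{Bourbaki,Jacobson,Herstein}.
\begin{enumerate}
\item[(A1)] If $Z\in\mathfrak e$ is a derivation of the product, or of the commutator, then $Z\in\mathfrak d$.
\item[(A2)] Let $M:V\to V$ be linear, invertible, unital and adjoint preserving. Then $M$ preserves commutators if and only if it has the form $\Ad_u$ or $\Ad_u\tau_-$. It preserves anticommutators if and only if it has the form $\Ad_u$ or $\Ad_u\tau_+$. For $n=2$, the map $\tau_-$ itself has the form $\Ad_u$.
\item[(A3)] A Lie subalgebra $\fk\subset\mathfrak d$ is the orthogonal sum of its center $\mathfrak z$ and $[\fk,\fk]$. Let $\wedge^2\fk$ be the real span of the operators $\kappa\otimes\kappa'-\kappa'\otimes\kappa$ on $V\otimes V$, with $\kappa,\kappa'\in\fk$. Its elements that commute with all $\kappa^{(2)}$, $\kappa\in\fk$, form $\wedge^2\mathfrak z$.
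\end{enumerate}
For the last statement, note that such an element defines a skew-symmetric map of $\fk$ commuting with the adjoint action. This map preserves $\mathfrak z$ and each simple ideal, and it vanishes on the simple ideals by Schur's lemma.

\begin{lemma}\label{le:diss}
Let $g_p$ be finitely many self-adjoint elements of a unital $C^*$-algebra, and let $(c_{pq})$ be a Hermitian matrix. The \emph{dissipator}
\begin{equation}\label{eq:diss}
\cD(X)=\sum_{p,q}c_{pq}\Big(g_pXg_q-\tfrac12\{g_pg_q,X\}\Big)
\end{equation}
annihilates $I$, preserves adjoints, and satisfies
\[
\cD(XY)-\cD(X)Y-X\cD(Y)=\sum_{p,q}c_{pq}\,\partial_{g_p}(X)\,\partial_{g_q}(Y).
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. Both sides of the identity expand to $\sum c_{pq}[g_p,X][Y,g_q]$.
\end{proof}

\begin{lemma}\label{le:minus}
Let $M=\Ad_u\tau_+$, or let $n\ge3$ and $M=\Ad_u\tau_-$. Then $-1$ is an eigenvalue of $M$.
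\end{lemma}
\begin{proof}
The anti-automorphism $\alpha=\Ad_u\tau_+$ commutes with the involution $\sigma$, so $M^2=\alpha^2=\Ad_v$ for a unitary $v$. Suppose that $-1$ is not an eigenvalue. Then $M$ is the identity on the fixed space of $M^2$, which is the commutant $F$ of $v$.

If $M=\sigma\alpha$, take a rank-one projection $P\in F$. Then $\alpha(P)=\frac2nI-P$, which is not a projection for $n\ge3$, a contradiction. If $M=\alpha$, then $F$ is commutative, so it is the diagonal algebra in an eigenbasis of $v$. In that basis $\alpha(P_{12})=\alpha(P_{11}P_{12}P_{22})=cP_{21}$ with $|c|=1$, and $\alpha(P_{21})=\bar cP_{12}$. Hence $P_{12}\in F$, again a contradiction.
\end{proof}

\section{Bilinear QSDEs and Physical Realizability}\label{sec:qsde}

Let $\mathsf a_k$ and $\mathsf a_k^\dagger$, $1\le k\le n_w$, be the annihilation and creation processes on the Boson Fock space over $L^2(\R_+,\C^{n_w})$. The quadratures $W_k=\mathsf a_k+\mathsf a_k^\dagger$ and $W_{n_w+k}=\ii(\mathsf a_k^\dagger-\mathsf a_k)$ obey \cite{HP}
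\[
dW_a\,dW_b=\Omega_{ab}\,dt,\qquad \Omega=I+\ii J,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
As in \cite{Dn}, the system is
\begin{equation}\label{eq:sys}
dx=(A_0+Ax)\,dt+\sum_{a=1}^{2n_w}B_ax\,dW_a,\qquad x_i(0)=\lambda_i,
\end{equation}
with arbitrary constant $A_0\in\R^s$ and $A,B_a\in\R^{s\times s}$. Let $\mathcal E$ be the span of the vectors $v\otimes e(f)$, where $v\in\C^n$ and $e(f)$ is the exponential vector of a compactly supported step function. Equation \eqref{eq:sys} has a unique regular adapted solution on $\mathcal E$ \cite{Par,LW}. Its components are symmetric, but they may be unbounded.

Define $G,\theta_a\in\mathfrak e$ and the linear map $j_t$ on $V$ by
\[
G(\lambda_i)=(A_0)_iI+\sum_kA_{ik}\lambda_k,\qquad \theta_a(\lambda_i)=\sum_k(B_a)_{ik}\lambda_k,\qquad j_t(I)=I,\quad j_t(\lambda_i)=x_i(t).
\]
Then $\varrho(G)=\varrho(A)$, and \eqref{eq:sys} reads $dj_t(X)=j_t(GX)\,dt+\sum_aj_t(\theta_aX)\,dW_a$.

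\begin{definition}\label{def:PR}
System \eqref{eq:sys} is \emph{physically realizable} if there are traceless Hermitian matrices $H$ and $h_a$ such that $\theta_a=\partial_{h_a}$ and $G=\cL$, where
\begin{equation}\label{eq:Lind}
\cL(X)=\ii[H,X]+\sum_{a,b}\Omega_{ab}\Big(h_aXh_b-\tfrac12\{h_ah_b,X\}\Big).
\end{equation}
\end{definition}

This says that \eqref{eq:sys} is the Heisenberg equation of the triple $(S,L,H)$ with $S=I$ and $L_k=h_{n_w+k}-\ii h_k$. Its solution is then $j_t(X)=U_t^\dagger XU_t$, where $U_t$ is the Hudson--Parthasarathy unitary of the triple \cite{HP}. In particular, \eqref{eq:CR} and \eqref{eq:AR} hold at all times. The output equation of \cite{Dn} is omitted, since it has no influence on $x$ and its physical form is determined by $L$.

Products are handled through the linear maps
\[
j_t^{(r)}(X_1\otimes\dots\otimes X_r)=j_t(X_1)\cdots j_t(X_r),\qquad \mu_r(X_1\otimes\dots\otimes X_r)=X_1\cdots X_r .
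\]
For $r=2$, the first product always makes sense as the form $\langle j_t(X_1^\dagger)\psi,j_t(X_2)\psi'\rangle$ on $\mathcal E$. The relations \eqref{eq:CR} and \eqref{eq:AR} for $x(T)$ are understood in this weak sense. Thus they state, respectively, that
\[
j_T^{(2)}(X\otimes Y\mp Y\otimes X)=j_T(XY\mp YX)\qquad\text{for all }X,Y\in V.
\]
Products with $r>2$ will be used only for bounded solutions. Set
\[
G_r=G^{(r)}+\sum_{p<q}\sum_{a,b}\Omega_{ab}\,(\theta_a)_{[p]}(\theta_b)_{[q]},\qquad
\theta_{a,r}(t)=e^{tG_r}\theta_a^{(r)}e^{-tG_r}.
\]
Let $N_r$ be the largest subspace of $\ker\mu_r$ that is invariant under $\theta_{a,r}(t)$ for all $a$ and all $t\in\R$.

\begin{lemma}\label{le:ker}
Let $0<t\le T$. Assume that $r\le2$, or that the $x_i$ are uniformly bounded on $[0,T]$. Then
\[
\ker j_t^{(r)}=e^{-tG_r}N_r,
\]
and this kernel is invariant under every $\theta_a^{(r)}$. Moreover, $j_t$ is injective, and $j_t\circ e^{-tG}$ is determined by the functions $\theta_{a,1}(\cdot)$.
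\end{lemma}
\begin{proof}
The quantum It\^o formula, in its weak form for $r=2$ and in its form for bounded processes otherwise \cite{HP,Par,Attal}, gives
\begin{equation}\label{eq:ito}
dj_t^{(r)}(\xi)=j_t^{(r)}(G_r\xi)\,dt+\sum_aj_t^{(r)}(\theta_a^{(r)}\xi)\,dW_a .
\end{equation}
Let $\langle\cdot\rangle_{f,g}\in V$ be the partial matrix element between $e(f)$ and $e(g)$, divided by $\langle e(f),e(g)\rangle$. Taking it replaces $dW_a$ by $c_a(t)\,dt$, where $c_k=\bar f_k+g_k$ and $c_{n_w+k}=\ii(\bar f_k-g_k)$. Every complex step function $c$ on $[0,T]$ arises in this way. Solving the resulting linear differential equation yields
\begin{equation}\label{eq:matel}
\big\langle j_t^{(r)}(e^{-tG_r}\xi)\big\rangle_{f,g}=\mu_r\Psi_t\xi,\qquad
\dot\Psi_t=\Psi_t\sum_ac_a(t)\theta_{a,r}(t),\quad \Psi_0=\mathrm{id}.
\end{equation}
This vanishes if $\xi\in N_r$.

Conversely, suppose that it vanishes for all $c$. Let $c$ consist of short pulses of areas $y_1,\dots,y_k$ in the channels $a_1,\dots,a_k$, placed at times $0<t_1<\dots<t_k<t$. As the pulses shrink, $\Psi_t$ tends to $e^{y_1\theta_{a_1,r}(t_1)}\cdots e^{y_k\theta_{a_k,r}(t_k)}$. Differentiation in each $y_p$ at zero gives
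\[
\mu_r\,\theta_{a_1,r}(t_1)\cdots\theta_{a_k,r}(t_k)\,\xi=0,\qquad k\ge0.
\]
By analyticity this holds for all real $t_1,\dots,t_k$, so $\xi\in N_r$.

The invariance follows from $\theta_a^{(r)}e^{-tG_r}=e^{-tG_r}\theta_{a,r}(t)$. The last two claims follow from $N_1=0$ and from \eqref{eq:matel}.
\end{proof}

\section{Commutation or Anticommutation Relations at a Single Instant}\label{sec:main}

Three lemmas precede the main theorems. The first shows that either family confines $x(T)$ to a finite-dimensional algebra. The second shows that such an algebra has dimension $n^2$. The third extracts the form of the coefficients.

\begin{lemma}\label{le:finite}
If $x(T)$ satisfies \eqref{eq:CR} or \eqref{eq:AR} for some $T>0$, then the $x_i(T)$ are bounded and generate a finite-dimensional algebra.
\end{lemma}
\begin{proof}
Let $(E_p)$ be an orthonormal Hermitian basis of $V$, so that $\sum_pE_p^2=nI$. For $\psi\in\mathcal E$, put $q(t)=\sum_p\|j_t(E_p)\psi\|^2$.

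Under \eqref{eq:AR} one has $q(T)=n\|\psi\|^2$, which gives boundedness. The same relations reduce every monomial to a combination of the $2^s$ ordered monomials without repeated factors.

Now assume \eqref{eq:CR}. The tensors $\xi_{X,Y}=X\otimes Y-Y\otimes X-[X,Y]\otimes I$ lie in $\ker j_T^{(2)}$. By Lemma \ref{le:ker}, so does
\[
\theta_a^{(2)}\xi_{X,Y}-\xi_{\theta_aX,Y}-\xi_{X,\theta_aY}
=\big([\theta_aX,Y]+[X,\theta_aY]-\theta_a[X,Y]\big)\otimes I .
\]
Since $j_T$ is injective, (A1) gives $\theta_a\in\mathfrak d$. The matrix of $\theta_a$ in the basis $(E_p)$ is therefore antisymmetric, and $\theta_a^{(2)}$ annihilates $\xi_0=\sum_pE_p\otimes E_p$. By \eqref{eq:ito} and the Cauchy--Schwarz inequality,
\[
\dot q(t)=\langle\psi,j_t^{(2)}(G_2\xi_0)\psi\rangle\le Cq(t),
\]
with $C$ independent of $\psi$. Hence $q(T)\le ne^{CT}\|\psi\|^2$, and the $x_i(T)$ are bounded.

Since $SU(n)$ is simply connected, the bounded representation $j_T$ of $\mathfrak{su}(n)$ integrates to a representation of the group. For $k\ne l$, let $h=j_T(P_{kk}-P_{ll})$ and $y=j_T(P_{kl})$. Then $e^{2\pi\ii h}=I$, so the bounded self-adjoint operator $h$ has finite spectrum. Also $[h,y^p]=2py^p$, so $y^p=0$ for $p>\|h\|$. The image of each element of a basis of $\mathfrak{sl}(n,\C)$ thus satisfies a polynomial equation. The ordered monomials in these images span the generated algebra, which is therefore finite-dimensional.
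\end{proof}

\begin{lemma}\label{le:closure}
If the $x_i(T)$ are bounded and generate a finite-dimensional algebra for some $T>0$, then $N_2=\ker\mu_2$.
\end{lemma}
\begin{proof}
The algebras generated at the times $t\in(0,T]$ will be viewed as a family of products on one vector space. The main point is that this family does not degenerate as $t\downarrow0$.

\emph{Step 1: the family of products.} Apply \eqref{eq:matel} with $r=1$ and $f,g$ supported in $[0,t]$. It shows that the adapted operator $j_t(e^{-tG}X)$ is given by the compression of $j_T(e^{-TG}X)$ to the vectors that are in the vacuum after time $t$. So the $x_i$ are uniformly bounded on $[0,T]$, and Lemma \ref{le:ker} applies for every $r$. In particular, the rank of $j_t^{(r)}$ does not depend on $t\in(0,T]$.

The ranges of $j_t^{(r)}$ increase with $r$. Fix $r\ge2$ such that the range of $j_T^{(r)}$ is the whole unital algebra generated by $x(T)$. Then $j_t^{(r)}$ and $j_t^{(2r)}$ have the same range $\mathfrak A_t$ for each $t\in(0,T]$, and $\mathfrak A_t$ is a finite-dimensional $C^*$-algebra. The map $j_t^{(r)}\circ e^{-tG_r}$ induces a linear bijection from
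\[
\mathfrak B=V^{\otimes r}/N_r
\]
onto $\mathfrak A_t$. Pulling back the operations of $\mathfrak A_t$ gives a $C^*$-algebra $\mathfrak B_t=(\mathfrak B,\circ_t)$. Its involution does not depend on $t$. Indeed, it is induced by $X_1\otimes\dots\otimes X_r\mapsto X_r^\dagger\otimes\dots\otimes X_1^\dagger$, which commutes with $G_r$ because $\Omega$ is Hermitian.

The map $\xi\mapsto\xi\otimes I^{\otimes r}$ intertwines $G_r,\theta_a^{(r)}$ with $G_{2r},\theta_a^{(2r)}$, and it identifies $\mathfrak B$ with $V^{\otimes2r}/N_{2r}$. With this identification, and in terms of representatives,
\begin{equation}\label{eq:prod}
\xi\circ_t\xi'=e^{tG_{2r}}\big(e^{-tG_r}\xi\otimes e^{-tG_r}\xi'\big)\pmod{N_{2r}}.
\end{equation}
Let $\theta_a(t):\mathfrak B\to\mathfrak B$ and $\mu:\mathfrak B\to V$ be induced by $\theta_{a,r}(t)$ and $\mu_r$. Formula \eqref{eq:prod} shows that $\circ_t$ is smooth in $t$, that $\theta_a(t)$ is an adjoint preserving derivation of $\mathfrak B_t$, and that
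\begin{equation}\label{eq:limit}
\mu(\xi\circ_t\xi')\to\mu(\xi)\mu(\xi')\qquad\text{as }t\downarrow0 .
\end{equation}
Since $G_{2r}=G_r\otimes\mathrm{id}+\mathrm{id}\otimes G_r+\sum\Omega_{ab}\theta_a^{(r)}\otimes\theta_b^{(r)}$, it also gives
\begin{equation}\label{eq:proddot}
\frac{d}{dt}(\xi\circ_t\xi')=\sum_{a,b}\Omega_{ab}\,(\theta_a(t)\xi)\circ_t(\theta_b(t)\xi').
\end{equation}

\emph{Step 2: a uniform bound.} The algebra $\mathfrak B_t$ is a direct sum of full matrix blocks. Hence $\theta_a(t)=\partial_{g_a(t)}$ in $\mathfrak B_t$, for a unique self-adjoint $g_a(t)$ that is traceless in every block. If $\ell_\xi$ denotes left multiplication in $\mathfrak B_t$, then
\[
\Tr(\ell_\xi\,\theta_a(t))=\ii\Tr(\ell_\xi\,\ell_{g_a(t)})\qquad\text{for all }\xi\in\mathfrak B .
\]
The trace form on the right is nondegenerate, so $g_a(t)$ is continuous on $(0,T]$. The norm of a traceless Hermitian matrix is at most the largest difference of its eigenvalues. Therefore
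\begin{equation}\label{eq:unif}
\|g_a(t)\|_{\mathfrak B_t}\le\varrho(\theta_a(t))\le\varrho(\theta_a^{(r)}),
\end{equation}
and the last quantity does not depend on $t$.

\emph{Step 3: the limit $t\downarrow0$.} Let $\cD_t$ be the dissipator \eqref{eq:diss} of $\mathfrak B_t$ built from $\Omega$ and the $g_a(t)$. Solve $\dot R_t=\cD_tR_t$ on $(0,T]$ with $R_T=\mathrm{id}$. By \eqref{eq:proddot} and Lemma \ref{le:diss}, the difference
\[
\Delta_t=R_t(\xi\circ_T\xi')-(R_t\xi)\circ_t(R_t\xi')
\]
satisfies $\dot\Delta_t=\cD_t\Delta_t$ and $\Delta_T=0$, so it vanishes. Thus $R_t:\mathfrak B_T\to\mathfrak B_t$ is a $*$-isomorphism, and hence an isometry.

It follows that $\dot R_t=R_t\cD_t'$, where $\cD_t'$ is the dissipator of the fixed algebra $\mathfrak B_T$ built from $\Omega$ and the $R_t^{-1}g_a(t)$. By \eqref{eq:unif}, $\cD_t'$ is uniformly bounded. Gronwall's inequality, applied to $R_t$ and $R_t^{-1}$, shows that $R_t$ has an invertible limit $R_0$ as $t\downarrow0$. Moreover, $\cD'_t$ preserves every two-sided ideal of $\mathfrak B_T$. Consequently $R_t$ maps each such ideal onto itself, for $0\le t\le T$.

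By \eqref{eq:limit}, $\mu R_0:\mathfrak B_T\to V$ is a homomorphism. Let $\mathfrak J$ be its kernel. Then
\[
\ker\mu=R_0\mathfrak J=\mathfrak J=R_t\mathfrak J
\]
is an ideal of every $\mathfrak B_t$, so it is invariant under the inner derivations $\theta_a(t)$. Hence $\ker\mu_r$ is invariant under $\theta_{a,r}(t)$ for $t\in(0,T]$, and by analyticity for all real $t$. This means that $N_r=\ker\mu_r$, so $\dim\mathfrak A_T=n^2$. The subspace $N_2\subset\ker\mu_2$ then has codimension at most $n^2$, and it must equal $\ker\mu_2$.
\end{proof}

Define
\[
m_t=e^{-tG}\mu_2\,e^{tG_2}:V\otimes V\to V,\qquad t\ge0.
\]
Note that $m_t(X\otimes I)=X$. When $N_2=\ker\mu_2$, Lemma \ref{le:ker} gives $\ker j_t^{(2)}=\ker m_t$ for $t>0$. Since $\xi-m_t(\xi)\otimes I$ lies in this kernel,
\begin{equation}\label{eq:mt}
j_t^{(2)}=j_t\circ m_t .
\end{equation}
So $m_t$ is the multiplication table of the system variables at time $t$.

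\begin{lemma}\label{le:drift}
Assume that $N_2=\ker\mu_2$. Then there are traceless Hermitian matrices $H$, $h_a$ and $z_a$, with $\theta_a=\partial_{h_a}$ and the $z_a$ mutually commuting, and there are $\cL_1,K\in\mathfrak e$, with the following properties. Let $\cL$ be given by \eqref{eq:Lind}, and put
\[
\zeta_a=\partial_{z_a},\qquad \Phi(X)=\ii\sum_{a,b}J_{ab}\,z_aXz_b,\qquad \omega_0=\sum_{a,b}J_{ab}\,\zeta_a\otimes\zeta_b .
\]
\begin{enumerate}
\item[i.] $G=\cL_1+K$ and $\cL=\cL_1+\Phi$. Each of $K$ and $\Phi$ commutes with $\cL_1$ and with all $\theta_a$ and $\zeta_a$.
\item[ii.] $m_t=e^{-tK}m_0\,e^{t(K^{(2)}+\ii\omega_0)}$.
\item[iii.] If $K,\zeta_1,\dots,\zeta_{2n_w}$ have a joint eigenvector with eigenvalues $\ii\beta,\ii\chi_1,\dots,\ii\chi_{2n_w}$, where $\beta\in\R$ and $\chi\in\R^{2n_w}$, then $\beta^2+\frac14|\chi|^4\le\varrho(A)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
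\emph{Step 1: the common derivations.} For $t>0$, the subspace $\ker m_t$ is invariant under $\theta_a^{(2)}$. Applying this to $\xi-m_t(\xi)\otimes I$ gives $m_t\theta_a^{(2)}=\theta_am_t$, and by continuity the same holds at $t=0$. So the Lie algebra
\[
\fk=\{\kappa\in\mathfrak e:\ \kappa m_t=m_t\kappa^{(2)}\text{ for all }t\ge0\}
\]
contains every $\theta_a$. By (A1), $\fk\subset\mathfrak d$, and in particular $\theta_a=\partial_{h_a}$. Let $\zeta_a=\partial_{z_a}$ be the orthogonal projection of $\theta_a$ onto the center $\mathfrak z$ of $\fk$.

For $(Z,\eta)\in\mathfrak e\oplus\wedge^2\fk$, define an operator on linear maps $m:V\otimes V\to V$ by
\[
\Gamma(Z,\eta)\,m=Zm-m\,(Z^{(2)}+\ii\eta).
\]
Let $\mathfrak s$ be the space of pairs for which $\Gamma(Z,\eta)m_t=0$ for all $t\ge0$. Thus $(Z,0)\in\mathfrak s$ exactly when $Z\in\fk$. Put
\[
\tilde G=G-\tfrac12\sum_a\theta_a^2,\qquad \omega=\sum_{a,b}J_{ab}\,\theta_a\otimes\theta_b .
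\]
Then $G_2=\tilde G^{(2)}+\frac12\sum_a(\theta_a^{(2)})^2+\ii\omega$. Since $\theta_a\in\fk$,
\begin{equation}\label{eq:mdot}
\dot m_t=-Gm_t+m_tG_2=-\Gamma(\tilde G,\omega)\,m_t .
\end{equation}
The following observation will be used twice.
\begin{quote}
$(*)$ If $\Gamma,\Gamma'$ are fixed operators with $\dot m_t=-\Gamma m_t$ and $\Gamma'm_t=0$ for all $t$, then $[\Gamma',\Gamma]m_t=-\Gamma'\dot m_t=0$ for all $t$.
\end{quote}

\emph{Step 2: splitting the drift.} The algebra $\fk$ acts on $\mathfrak e\oplus\wedge^2\fk$ by $\kappa\cdot(Z,\eta)=([\kappa,Z],[\kappa^{(2)},\eta])$. This action is skew-symmetric for the Hilbert--Schmidt inner product, and
\[
[\Gamma(\kappa,0),\Gamma(Z,\eta)]=\Gamma(\kappa\cdot(Z,\eta)).
\]
Hence $\mathfrak s$ is invariant, and $\fk\cdot(\tilde G,\omega)\subset\mathfrak s$ by $(*)$. Let $\mathfrak m\subset\mathfrak s$ be the smallest invariant subspace containing $\fk\cdot(\tilde G,\omega)$, and write
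\[
(\tilde G,\omega)=(Z,\eta)+(K,\omega'),\qquad (Z,\eta)\in\mathfrak m,\quad (K,\omega')\in\mathfrak m^\perp .
\]
Then $\fk\cdot(K,\omega')\subset\mathfrak m\cap\mathfrak m^\perp=0$. So $K$ commutes with $\fk$, and $\omega'\in\wedge^2\mathfrak z$ by (A3).

It also follows that $\fk\cdot(\tilde G,\omega)=\fk\cdot(Z,\eta)$, so $\mathfrak m$ is spanned by $\fk\cdot\mathfrak m$. Therefore
\begin{equation}\label{eq:Zcomm}
(Z,\eta)=\sum_p\kappa_p\cdot(Z_p,\eta_p),\qquad \kappa_p\in\fk,\quad (Z_p,\eta_p)\in\mathfrak s .
\end{equation}
In particular, $\eta$ is orthogonal to $\wedge^2\mathfrak z$. So $\omega'$ is the projection of $\omega$ onto $\wedge^2\mathfrak z$, which is $\omega_0$. Equation \eqref{eq:mdot} becomes $\dot m_t=-\Gamma(K,\omega_0)m_t$, which proves ii.

\emph{Step 3: if $(Z',\eta')\in\mathfrak s$, then $Z'$ commutes with $\mathfrak z$ and with $K$.} For $\zeta\in\mathfrak z$, the pair $\zeta\cdot(Z',\eta')=([\zeta,Z'],0)$ lies in $\mathfrak s$. Hence $[\zeta,Z']\in\fk$ and $[\zeta,[\zeta,Z']]=0$. As $\ad_\zeta$ is skew-adjoint, $[\zeta,Z']=0$.

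Now $\omega_0$ commutes with $Z'^{(2)}$ and $\eta'$, while $K^{(2)}$ commutes with $\eta'$. Thus
\[
[\Gamma(K,\omega_0),\Gamma(Z',\eta')]=\Gamma([K,Z'],0).
\]
By $(*)$, the map $\kappa=[K,Z']$ belongs to $\fk$. It therefore commutes with $K$, and $\Tr(\kappa^2)=\Tr([\kappa,K]Z')=0$. Since $\kappa$ is skew-adjoint, $\kappa=0$.

\emph{Step 4: proof of i.} Choose a basis $(\partial_{g_p})$ of $\fk$ with $g_p$ traceless Hermitian. For $\eta'=\sum\eta'_{pq}\partial_{g_p}\otimes\partial_{g_q}$ in $\wedge^2\fk$, let $\cD_{\eta'}$ be the dissipator \eqref{eq:diss} with $c_{pq}=\ii\eta'_{pq}$. It depends linearly on $\eta'$, and $\cD_{\omega_0}=\Phi$. Lemma \ref{le:diss} says that $\Gamma(\cD_\eta,\eta)m_0=0$. Since $\Gamma(Z,\eta)m_0=0$ as well, (A1) gives $Z=\cD_\eta+\partial_H$ for a traceless Hermitian $H$. With $\cL_1=\frac12\sum_a\theta_a^2+Z$, one obtains
\[
G=\cL_1+K,\qquad \cL=\partial_H+\tfrac12\sum_a\theta_a^2+\cD_\omega=\cL_1+\Phi .
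\]
The commutation properties of $K$ were established in Steps 2 and 3.

Each $z_a$ commutes with all $g_p$, and hence with all $h_b$ and $z_b$. So $\zeta_a$ commutes with $\cD_\eta$. It also commutes with $Z$, whence $[z_a,H]=0$. Left and right multiplication by $z_a$ therefore commute with $\cL_1$, $\theta_b$ and $\zeta_b$. The same is then true of $\Phi$.

\emph{Step 5: proof of iii.} Let $V'$ be the joint eigenspace in question. By Steps 2 and 3, it is invariant under $\fk$ and under the maps $Z_p$ of \eqref{eq:Zcomm}. So it is invariant under $G$, and $Z=\sum_p[\kappa_p,Z_p]$ has zero trace on $V'$. The map $\theta_a-\zeta_a\in[\fk,\fk]$ is skew-adjoint and has zero trace on $V'$. Hence
\[
\Tr(\theta_a^2|_{V'})=-\chi_a^2\dim V'+\Tr\big((\theta_a-\zeta_a)^2|_{V'}\big)\le-\chi_a^2\dim V'.
\]
The mean of the eigenvalues of $G|_{V'}$ is thus $\ii\beta-\gamma$ with a real $\gamma\ge\frac12|\chi|^2$. Its modulus is at most $\varrho(G)=\varrho(A)$.
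\end{proof}

The systems that satisfy one family at one instant can now be described completely.

\begin{theorem}\label{th:class}
For system \eqref{eq:sys} and any given $T>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The $x_i(T)$ are bounded and generate a finite-dimensional algebra.
\item[(b)] There are traceless Hermitian $H$ and $h_a$ such that, with $\cL$ as in \eqref{eq:Lind},
\[
\theta_a=\partial_{h_a},\qquad [\,G-\cL,\ \ad_{\cL}^{\,k}\theta_a\,]=0\qquad(1\le a\le2n_w,\ \ 0\le k<n^4).
\]
\end{enumerate}
For any $H$ and $h_a$ as in (b), with associated unitary evolution $U_t$,
\begin{equation}\label{eq:rep}
j_t(X)=U_t^\dagger M_t(X)U_t,\qquad M_t=e^{-t\cL}e^{tG},\qquad t\ge0 .
\end{equation}
Furthermore:
\begin{enumerate}
\item[i.] $x(T)$ satisfies the commutation relations \eqref{eq:CR} if and only if (b) holds and $M_T$ equals $\Ad_u$ or $\Ad_u\tau_-$ for some unitary $u$.
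\item[ii.] $x(T)$ satisfies the anticommutation relations \eqref{eq:AR} if and only if (b) holds and $M_T$ equals $\Ad_u$ or $\Ad_u\tau_+$ for some unitary $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). By Lemma \ref{le:closure}, Lemma \ref{le:drift} applies. Its part i shows that $\ad_\cL^k\theta_a=\ad_{\cL_1}^k\theta_a$, and that these maps commute with $G-\cL=K-\Phi$. This is (b).

Assume (b). By the Cayley--Hamilton theorem, the commutators vanish for all $k\ge0$. Induction gives $\ad_G^k\theta_a=\ad_\cL^k\theta_a$, so
\[
e^{tG}\theta_ae^{-tG}=e^{t\cL}\theta_ae^{-t\cL}.
\]
Apply the last claim of Lemma \ref{le:ker} to the given system and to the realizable system with drift $\cL$. It yields $j_t(e^{-tG}X)=U_t^\dagger(e^{-t\cL}X)U_t$. This is \eqref{eq:rep}, which implies (a).

By Lemma \ref{le:finite}, either family at time $T$ implies (a). Given \eqref{eq:rep}, $j_T$ preserves commutators or anticommutators exactly when $M_T$ does. Statements i and ii now follow from (A2).
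\end{proof}

The next theorem gives conditions under which the unphysical part $G-\cL$ of the drift can be removed.

\begin{theorem}\label{th:sharp}
Suppose that the solution of \eqref{eq:sys} satisfies \eqref{eq:CR}, or satisfies \eqref{eq:AR}, at one instant $T>0$. Then \eqref{eq:sys} is physically realizable in each of the following cases:
\begin{enumerate}
\item[i.] $T\varrho(A)<\pi/\sqrt3$;
\item[ii.] the only real matrices commuting with $\ad_A^kB_a$ for all $k\ge0$ and all $a$ are the multiples of $I$;
\item[iii.] $n=2$ and some $B_a$ is nonzero.
\end{enumerate}
For every $n\ge3$, there is a system with $n_w=1$ that is not physically realizable, yet satisfies both \eqref{eq:CR} and \eqref{eq:AR} at an instant $T$ with $T\varrho(A)=\pi/\sqrt3$.
\end{theorem}
\begin{proof}
By Lemmas \ref{le:finite} and \ref{le:closure}, the objects of Lemma \ref{le:drift} are available. They satisfy (b) of Theorem \ref{th:class}, with
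\[
M_T=e^{-T\Phi}e^{TK}.
\]
By that theorem, $M_T$ is unitary on $V$. Since $\Phi$ is skew-adjoint, $e^{TK}$ is unitary too. Hence $K$ is diagonalizable with purely imaginary spectrum. So $V=\bigoplus_pV_p$ is a direct sum of joint eigenspaces, on which $K=\ii\beta_p$ and $\zeta_a=\ii(\chi_p)_a$. By Lemma \ref{le:drift}.iii,
\begin{equation}\label{eq:spec}
\beta_p^2+\tfrac14|\chi_p|^4\le\varrho(A)^2 .
\end{equation}

\emph{Case i.} It is shown first that $M_T=\Ad_u$. Otherwise $M_T=\alpha$, or $n\ge3$ and $M_T=\sigma\alpha$, where $\alpha=\Ad_u\tau_+$. The reflection $\sigma$ commutes with $\zeta_a$ and $\Phi$, since these maps are skew-adjoint and annihilate $I$. As $M_T$ commutes with $\zeta_a$, so does $\alpha$. Because $\alpha$ reverses products, this forces $\alpha(z_a)=-z_a$. Then $\alpha(z_aXz_b)=z_b\alpha(X)z_a$, so $M_T\Phi=-\Phi M_T$. Consequently,
\[
e^{TK}=e^{T\Phi}M_T=e^{T\Phi/2}M_Te^{-T\Phi/2}.
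\]
By Lemma \ref{le:minus}, $e^{\ii T\beta_p}=-1$ for some $p$. Then \eqref{eq:spec} gives $T\varrho(A)\ge\pi$, contrary to the assumption.

Thus $j_T$ is multiplicative, and $m_T=m_0$ by \eqref{eq:mt}. Consider a nonzero component $V_p\otimes V_q\to V_l$ of $m_0$. Since the $\zeta_a$ are derivations, $\chi_l=\chi_p+\chi_q$. By Lemma \ref{le:drift}.ii, the same component of $m_t$ is obtained by multiplying by $e^{\ii t\nu}$, where
\[
\nu=\beta_p+\beta_q-\beta_l-\chi_p^{\top}J\chi_q .
\]
The last term is controlled by Weitzenb\"ock's inequality for the area of a triangle. With $y=\chi_p+\frac12\chi_q$,
\[
|\chi_p|^2+|\chi_q|^2+|\chi_l|^2=2|y|^2+\tfrac32|\chi_q|^2\ge2\sqrt3\,|y^{\top}J\chi_q|=2\sqrt3\,|\chi_p^{\top}J\chi_q| .
\]
The Cauchy--Schwarz inequality and \eqref{eq:spec} now give
\[
|\nu|\le\sum_{k=p,q,l}\Big(|\beta_k|+\frac1{\sqrt3}\cdot\frac{|\chi_k|^2}{2}\Big)\le3\cdot\frac2{\sqrt3}\,\varrho(A)=2\sqrt3\,\varrho(A).
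\]
Hence $T|\nu|<2\pi$. Since $e^{\ii T\nu}=1$, it follows that $\nu=0$. So $m_t$ is constant, and $G\mu_2=\mu_2G_2$. This reads
\[
G(XY)-G(X)Y-XG(Y)=\sum_{a,b}\Omega_{ab}\,\theta_a(X)\theta_b(Y).
\]
By Lemma \ref{le:diss} and (A1), $G-\cL\in\mathfrak d$. This difference can be absorbed into $H$.

\emph{Case ii.} Both $K$ and $\Phi$ commute with $\ad_G^k\theta_a=\ad_{\cL_1}^k\theta_a$. On $V/\C I$, this map has the matrix $(-1)^k(\ad_A^kB_a)^{\top}$. So $K$ and $\Phi$ act on $V/\C I$ as real scalars. They annihilate $I$, so their spectra are real. Being diagonalizable with imaginary spectra, they vanish, and $G=\cL$.

\emph{Case iii.} Commuting traceless Hermitian $2\times2$ matrices are proportional, so $\Phi=0$. Take $h_a\ne0$, and work in a basis in which it is diagonal. The map $K$ preserves the eigenspaces $\operatorname{span}\{I,h_a\}$, $\C P_{12}$ and $\C P_{21}$ of $\theta_a$. On the first it is real and triangular, so it vanishes there as in case ii. On the other two it acts as $\ii\beta$ and $-\ii\beta$ for a real $\beta$. Thus $G-\cL=K$ is a real multiple of $\theta_a$, and it can be absorbed into $H$.

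\emph{Optimality.} Let $n\ge3$, and write $I=Q_0+Q_1+Q_2$ with nonzero orthogonal projections indexed modulo $3$. Put $w=e^{2\pi\ii/3}$ and $L=\sum_kw^kQ_k$. Let $\theta_1$, $\theta_2$ and $\cL(X)=L^\dagger XL-X$ be the coefficients of the open system with coupling $L$. They have the form of Definition \ref{def:PR}, since removing the trace of $L$ only changes the Hamiltonian.

For $d\in\{-1,0,1\}$, let $V^d=\bigoplus_kQ_kVQ_{k+d}$. Define $K\in\mathfrak e$ to be $-2\sqrt3\,\ii d$ on $V^d$, and set $G=\cL+K$. All these maps act as scalars on each block $Q_kVQ_l$. So (b) of Theorem \ref{th:class} holds, and $M_t=e^{tK}$. On $V^d$ one has $\cL=w^d-1$. The eigenvalues of $G$ are therefore $0$ and $-\frac32\mp\frac{3\sqrt3}{2}\ii$, and $\varrho(A)=3$.

At $T=\pi/(3\sqrt3)$, the map $M_T$ equals $w^{-d}$ on $V^d$, that is, $M_T=\Ad_L$. Both families thus hold at $T$, and $T\varrho(A)=\pi/\sqrt3$. On the other hand, there are $X,Y\in V^1$ with $0\ne XY\in V^{-1}$, so $K$ is not a derivation. Two realizable drifts with the same $\theta_a$ differ by a derivation. Hence the system is not physically realizable.
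\end{proof}

Condition ii is a maximal rank condition, and it holds for generic coefficients when $n_w\ge1$. It also holds for every realizable system whose matrices $\ii h_a$ generate $\mathfrak{su}(n)$. Case i gives the following strengthening of Theorems 3 and 4 of \cite{Dn}.

\begin{corollary}
For system \eqref{eq:sys}, the following are equivalent.
\begin{enumerate}
\item[i.] The relations \eqref{eq:CR} hold at some $T>0$ with $T\varrho(A)<\pi/\sqrt3$.
\item[ii.] The relations \eqref{eq:AR} hold at some $T>0$ with $T\varrho(A)<\pi/\sqrt3$.
\item[iii.] Both families hold for all $t\ge0$, which is the property characterized in \cite[Theorem 3]{Dn}.
\item[iv.] The system is physically realizable.
\end{enumerate}
\end{corollary}
\begin{proof}
Each of i and ii implies iv by Theorem \ref{th:sharp}. Statement iv implies iii, which implies i and ii.
\end{proof}

At later instants the two families need not be equivalent. The dimensions in which they can separate are as follows.

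\begin{theorem}\label{th:mod4}
Fix $n\ge2$ and $T>0$.
\begin{enumerate}
\item[i.] The relations \eqref{eq:CR} at time $T$ imply \eqref{eq:AR} at time $T$, for every system \eqref{eq:sys}, if and only if $n=2$ or $n\equiv0,3\pmod4$.
\item[ii.] The relations \eqref{eq:AR} at time $T$ imply \eqref{eq:CR} at time $T$, for every system \eqref{eq:sys}, if and only if $n\equiv2,3\pmod4$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Theorem \ref{th:class}, $\det M_T=e^{T\Tr(G-\cL)}>0$. Also $\det\Ad_u=1$, while
\[
\det\tau_+=(-1)^{n(n-1)/2},\qquad \det\tau_-=(-1)^{s+n(n-1)/2}.
\]
So $M_T=\Ad_u\tau_+$ is excluded when $n\equiv2,3$, and $M_T=\Ad_u\tau_-$ is excluded when $n\equiv0,3$. For $n=2$, the map $\tau_-$ is multiplicative. This proves sufficiency in both statements.

In the remaining dimensions, the relevant map $\tau_\pm$ has determinant $1$. Its $(-1)$-eigenspace in the traceless Hermitian matrices then has even dimension. Split this eigenspace into orthogonal planes. Let $G$ generate rotation of each plane with angular speed $\pi/T$ and vanish on the orthogonal complement, and let all $B_a=0$. Then $j_T=\tau_\pm$. The map $\tau_+$ preserves anticommutators but reverses commutators. For $n\ge3$, the map $\tau_-$ preserves commutators but not anticommutators, since it does not send $P_{11}$ to a projection.
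\end{proof}

The absence of a scattering term matters in these results. Let $\Lambda_t$ be the counting process of one field. The process $x_i(t)=\sum_k\tau_+^k(\lambda_i)\otimes1_{\{\Lambda_t=k\}}$ solves a bilinear equation driven by $d\Lambda_t$. It satisfies \eqref{eq:AR} at all times, and it violates \eqref{eq:CR} for every $t>0$.

\section{Conclusions}\label{sec:concl}

The QSDEs of the form \eqref{eq:sys} that obey the commutation relations, or the anticommutation relations, of $SU(n)$ at a single instant $T>0$ have been classified. Each of them is an open $n$-level system viewed in moving affine coordinates. It is physically realizable when $T\varrho(A)<\pi/\sqrt3$, and this constant cannot be increased for $n\ge3$. Under the irreducibility condition of Theorem \ref{th:sharp}, and for two-level systems with nonzero noise, the instant is arbitrary. Equations with time-varying coefficients or with scattering terms are not covered.

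\end{document}
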